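\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amsthm,amssymb,booktabs}
\usepackage{algorithm,algpseudocode}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\newcommand{\RR}{\mathbb{R}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calK}{\mathcal{K}}
\newcommand{\bigO}{\mathcal{O}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\epsilon}
\newcommand{\BALA}{\texttt{BALA}}
\newcommand{\alg}{\texttt{R-BALA}}
\DeclareMathOperator*{\argmin}{argmin}

\title{\bf\Large Optimal Primal Recovery in the Bundle-based Augmented Lagrangian
Framework: Algorithm, Complexity, and Lower Bounds}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
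The bundle-based augmented Lagrangian algorithm of Liao and Zheng reaches dual accuracy
$\eps$ in $\bigO(\eps^{-3})$ iterations and primal accuracy $\eps$ in $\bigO(\eps^{-6})$
iterations. We give a variant with an adaptive penalty and a restoration step. It uses the
same oracle and the same line-segment subproblems, and needs no problem constants. Under
Slater's condition alone, it reaches primal and dual cost error $\eps$ and infeasibility
$\eta$ in $\bigO(\eps^{-2}+\log\eta^{-1})$ iterations. The first term improves automatically
to $\eps^{-1}$ when the dual function grows quadratically around its minimizer, and to
$\log\eps^{-1}$ when it grows linearly. These bounds are cases of one formula,
$M^2\int_0^{\eps/\eta}t\,(\eps+G(t))^{-2}dt$, where $G$ is the growth profile of the dual
function and $M$ is a diameter. For every convex profile we prove a matching lower bound on
deterministic linear-minimization methods in high dimension.
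\end{abstract}

\section{Introduction}
This paper concerns the oracle complexity of the convex program
\begin{equation}\label{eq:P}\tag{P}
p^\star:=\min_{x\in\RR^n}\ \{\ip{c}{x}:\ \A x=b,\ x\in\Omega\},
\end{equation}
where $\A:\RR^n\to\RR^m$ is linear and $\Omega$ is compact and convex. We assume Slater's
condition throughout: some point of the relative interior of $\Omega$ satisfies $\A x=b$.
The set $\Omega$ is accessed through a \emph{linear minimization oracle} (LMO), which returns
a minimizer of a given linear function over $\Omega$.

\vspace{3pt}\noindent\textbf{Applications.}
The model suits problems in which linear minimization is much cheaper than projection. For a
trace-bounded semidefinite program (SDP), an oracle call is one extreme eigenvector
computation. In Lagrangian relaxation, it solves the combinatorial problem that remains after
the coupling constraints are priced out. In both cases one usually wants a nearly feasible
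primal point in addition to a dual bound.

\vspace{3pt}\noindent\textbf{The bundle-based augmented Lagrangian method.}
Liao and Zheng \cite{LZ25} introduced \BALA, a version of the augmented Lagrangian method
\cite{Roc76} whose subproblem is restricted to a small subset of $\Omega$, such as a line
segment. Their main complexity theorem \cite[Theorem 4]{LZ25} gives dual gap $\eps$ in
$\bigO(\eps^{-3})$ iterations, and primal cost error and infeasibility $\eps$ in
$\bigO(\eps^{-6})$ iterations. With a penalty tuned to $\eps$ the bounds become
$\bigO(\eps^{-2})$ and $\bigO(\eps^{-4})$. Averaging gives a primal bound of
$\bigO(\eps^{-3})$ \cite[Theorem 5]{LZ25}.

\vspace{3pt}\noindent\textbf{Related works.}
On the dual side, \BALA{} is a proximal bundle method. Its $\bigO(\eps^{-3})$ bound goes back
to \cite{Kiw00}. The order $\eps^{-2}$ is reached by tuning the proximal parameter
\cite{DG23} or by changing the descent test \cite{LM21,LZ26}, and \cite{Lia24} treats a
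primal-dual gap. Growth conditions give faster rates for the dual value \cite{DG23,LinZ26}.
In particular, the optimal order $\eps^{-1}$ under quadratic growth is attainable without
knowing the growth constant \cite{JTZ26}.

On the primal side, conditional-gradient methods reach cost error and infeasibility $\eps$ in
$\bigO(\eps^{-2})$ LMO calls \cite{YFC19,LRZ21}. For strictly complementary SDPs, spectral
bundle methods of arbitrary bundle size have a dual bound $\bigO(\eps^{-1})$ but a primal
bound $\bigO(\eps^{-2})$ \cite[Theorem 3.1]{DiG23}. Faster primal rates are known with more
structure: as many eigenvectors per iteration as the solution rank \cite{DiG23},
quadratically accurate models \cite[Theorem 6]{LZ25}, a weak proximal oracle \cite{GLS23}, or
away steps on a polytope \cite{GPL18}. Cutting-plane methods recover primal solutions at a
linear rate that depends on the dimension \cite{NOR10}. When there is no objective,
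conditional gradients solve $\A x=b$, $x\in\Omega$ at a linear rate under Slater's condition
\cite{EF00,BT04}.

\vspace{3pt}\noindent\textbf{Our contributions.}
We use separate tolerances, $\eps$ for cost and $\eta$ for feasibility. Let $M$ be the diameter
of $\A\Omega$, and let $G(t)$ be the smallest dual gap at distance $t$ from a dual solution.
Define
\begin{equation}\label{eq:K}
\calK_G(\eps,T):=M^2\int_0^T\frac{t\,dt}{(\eps+G(t))^2}.
\end{equation}
We give an algorithm, \BALA{} with restoration (\alg), that stops within
$\bigO(1+\calK_G(\eps,\eps/\eta))$ iterations whenever $\eps/\eta$ is at least an explicit
bound $R$ on the multipliers (Theorem~\ref{thm:upper}). It does not know $M$, $G$ or $R$.
Table~\ref{tab} lists the main cases. We also show that \eqref{eq:K} is a lower bound, up to an
absolute constant, for every convex profile $G$ (Theorem~\ref{thm:lower}). To our knowledge,
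neither this formula nor the primal rates under growth were known for a general set $\Omega$
given by an LMO. Our results concern the modified algorithm; we make no new claim about
\BALA{} with a fixed penalty.

\begin{table}[h]
\centering\small
\begin{tabular}{lll}
\toprule
Method & Assumption beyond Slater's condition & Primal complexity\\
\midrule
\BALA, fixed / tuned penalty \cite{LZ25} & none & $\eps^{-6}$ / $\eps^{-4}$\\
\BALA, averaged \cite{LZ25} & none & $\eps^{-3}$\\
Conditional gradient \cite{YFC19,LRZ21} & none & $\eps^{-2}$\\
Spectral bundle, any size \cite{DiG23} & SDP with strict complementarity & $\eps^{-2}$\\
\midrule
\alg & none & $\eps^{-2}+\log\eta^{-1}$\\
\alg & unique dual solution & $o(\eps^{-2})+\log\eta^{-1}$\\
\alg & quadratic growth around it & $\eps^{-1}+\log\eta^{-1}$\\
\alg & linear growth around it & $\log\eps^{-1}+\log\eta^{-1}$\\
\bottomrule
\end{tabular}
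\caption{Order of the number of iterations for cost error $\bigO(\eps)$ and infeasibility
$\eta\le\eps$. The first four rows have $\eta=\eps$. In the last four, the dual gap is also
$\bigO(\eps)$.}\label{tab}
\end{table}

\vspace{3pt}\noindent\textbf{Paper organization.}
Section~\ref{sec:prelim} fixes notation and recalls \BALA. Section~\ref{sec:alg} describes
\alg. Section~\ref{sec:conv} states the upper and lower bounds, and Section~\ref{sec:concl}
concludes. The proofs are in the appendix.

\section{Preliminaries}\label{sec:prelim}

\subsection{The dual function and its growth profile}
Write $s(x):=\A x-b$ and
\[
\calL(x,y):=\ip{c}{x}-\ip{y}{s(x)},\qquad
\calL_\rho(x,y):=\calL(x,y)+\tfrac\rho2\|s(x)\|^2,\qquad
g(y):=-\min_{x\in\Omega}\calL(x,y).
\]
The dual problem is $g^\star:=\min_y g(y)$, and $g^\star=-p^\star$ by the minimax theorem. One
LMO call returns $v(y)\in\argmin_{x\in\Omega}\calL(x,y)$, and hence the value $g(y)$. We use
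the two nonnegative gaps
\[
h(y):=g(y)-g^\star,\qquad e(x,y):=g(y)+\calL(x,y)\quad(x\in\Omega).
\]
Let $M:=\operatorname{diam}(\A\Omega)$. We assume $M>0$, since otherwise $v(0)$ solves
\eqref{eq:P}. As $b\in\A\Omega$, we have $\|s(x)\|\le M$ on $\Omega$, so $g$ is $M$-Lipschitz.

Let $H$ be the linear span of $\A\Omega-b$. The value $g(y)$ depends only on the projection of
$y$ onto $H$, and all our dual points lie in $H$. By Slater's condition, $\A\Omega-b$ contains
a ball of $H$ centered at $0$ with some radius $\mu>0$, which we call a \emph{Slater radius}. Put
\[
R:=\frac1\mu\Big(\max_{x\in\Omega}\ip{c}{x}-\min_{x\in\Omega}\ip{c}{x}\Big).
\]
For $y\in H$ we have $g(y)\ge\mu\|y\|-\max_{x\in\Omega}\ip cx$, that is,
\begin{equation}\label{eq:slater}
g(y)-g(0)\ge\mu(\|y\|-R).
\end{equation}
Thus $g$ has a minimizer $y^\star\in H$, and every $y\in H$ with $g(y)\le g(0)$ satisfies
$\|y\|\le R$. Fix any such minimizer and define the \emph{growth profile}
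\begin{equation}\label{eq:G}
G(t):=\min\{h(y):\ y\in H,\ \|y-y^\star\|=t\},\qquad t\ge0.
\end{equation}
The function $G$ is continuous and nonnegative, with $G(0)=0$. By convexity of $g$ along rays
from $y^\star$, both $G(t)/t$ and $G(t)$ are nondecreasing. We do not assume that $y^\star$ is
unique, so $G$ may vanish on an interval.

\subsection{The line-segment version of \BALA}
Given $x\in\Omega$, a center $y$ and a penalty $\rho$, \BALA{} forms the dual candidate
$z=y-\rho s(x)$, calls the oracle at $z$, and tests
\begin{equation}\label{eq:test}
g(y)-g(z)\ge\beta\,\big(g(y)+\calL(x,z)\big),
\end{equation}
where $\beta\in(0,1)$ is fixed. If the test holds, the center moves to $z$ (a \emph{descent
step}). Otherwise the center stays (a \emph{null step}). The next primal point minimizes the
augmented Lagrangian over the segment $[x,v(z)]$, which is a scalar quadratic problem. When $x$
solves the restricted subproblem, $-\calL(x,z)$ is the value of the bundle model at $z$, so
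\eqref{eq:test} is the test used in \cite{LZ25}.

\subsection{Why primal recovery is slow}
The following informal discussion motivates the algorithm. \BALA{} drives down
\begin{equation}\label{eq:U}
U_\rho(x,y):=g(y)+\calL_\rho(x,y)=e(x,y)+\tfrac\rho2\|s(x)\|^2 .
\end{equation}
The residual enters this quantity squared. Under quadratic growth, a constant penalty gives
$U_\rho\le\eps$ in $\bigO(\eps^{-1})$ iterations, but this only certifies a residual of order
$\sqrt\eps$. A penalty of order $\eps^{-1}$ certifies a residual of order $\eps$, but raises the
bound on null steps to $\eps^{-2}$. We therefore remove the residual with a different kind of step.

\section{A Restoration Step and \alg}\label{sec:alg}

\subsection{The idea of expanding radii}
Suppose we call the oracle at distance $t$ from $y$ in the direction $-s(x)$. If $g$ has risen
there, the residual of the oracle point opposes $s(x)$, and mixing that point into $x$ reduces
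infeasibility. A larger $t$ gives a steeper rise and faster reduction. The price is that each unit
of residual removed can add $2t$ to $e(x,y)$. We let $t$ grow like $\|s(x)\|^{-1/2}$. The total
price is then bounded, and the contraction improves as $x$ approaches feasibility.

Minimizing a residual norm over a segment is classical \cite{Wol75,EF00,BT04}. What we add is
the choice of query radius and the control of the cost that it gives. Our way of guessing an
unknown constant and revising it after a contradiction follows the guess-and-check principle used
in \cite{LOZ23}.

\subsection{Rounds, phases and stages}
Set $\eps_0:=\eps/5$. The algorithm runs in \emph{stages}. Each stage has a target residual
$\sigma$, and either returns a solution or \emph{fails}, in which case $\sigma$ is halved.

\vspace{3pt}\noindent\textbf{Step a) A round at level $u$.}
Set $\rho=2u/\sigma^2$ and replace $x$ by a minimizer of $\calL_\rho(\cdot,y)$ on $[x,v(y)]$.
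The point $v(y)$ is stored with the center. Then repeat:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item If $U_\rho(x,y)\le u$, end the round with a \emph{certificate}.
\item Call the oracle at $z=y-\rho s(x)$. If \eqref{eq:test} holds, end the round with a
\emph{descent}.
\item Replace $x$ by a minimizer of $\calL_\rho(\cdot,y)$ on $[x,v(z)]$.
\end{enumerate}
By \eqref{eq:U}, a certificate at level $u$ satisfies
\begin{equation}\label{eq:cert}
e(x,y)\le u,\qquad\|s(x)\|\le\sigma .
\end{equation}

\noindent\textbf{Step b) The descent phase.}
The level starts at $\eps_0$. It doubles after a descent and halves after a certificate. Each
certificate suggests the lower bound $g(y)-2u$ on $g^\star$, and the stage fails if a later
center violates such a bound. A certificate at level $\eps_0$ ends the phase.

\vspace{3pt}\noindent\textbf{Step c) The restoration phase.}
The center is now frozen. While $\|s(x)\|>\eta$, set
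\begin{equation}\label{eq:radius}
t=\frac{\eps_0}{\sqrt{\sigma\|s(x)\|}},\qquad z=y-t\,\frac{s(x)}{\|s(x)\|},
\end{equation}
and call the oracle at $z$. The stage fails if $g(z)<g(y)+\sigma t$. Otherwise $x$ is replaced by
a minimizer of $\|s(\cdot)\|^2$ on $[x,v(z)]$; we call this a \emph{restoration step}.

\subsection{The algorithm: \alg}
Algorithm~\ref{alg} collects these steps. An \emph{iteration} is one pass through the loop of a
round or of the restoration phase. It costs at most one LMO call and a bounded number of
closed-form line searches. Only three points of $\Omega$ are stored.

\begin{algorithm}[h]
\caption{\BALA{} with restoration (\alg)}\label{alg}
\begin{algorithmic}[1]
\Require $\eps>0$, $\eta>0$, $\beta\in(0,1)$.
\State $\eps_0\gets\eps/5$, $y\gets0$, $x\gets v(0)$, $\sigma\gets\|s(x)\|$.
If $\sigma\le\eta$, \textbf{return} $(x,y)$.
\State $u\gets\eps_0$, $\underline g\gets-\infty$.\label{line:stage}\Comment{a stage begins}
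\Loop\Comment{descent phase}
 \State Run a round at level $u$.
 \If{it ends with a descent}
  \State $y\gets z$, $u\gets2u$. If $g(y)<\underline g$, go to line~\ref{line:fail}.
 \ElsIf{$u>\eps_0$}
  \State $\underline g\gets\max\{\underline g,\,g(y)-2u\}$, then $u\gets u/2$.
 \Else
  \State Leave the loop.
 \EndIf
\EndLoop
\While{$\|s(x)\|>\eta$}\Comment{restoration phase}
 \State Compute $t,z$ by \eqref{eq:radius}. If $g(z)<g(y)+\sigma t$, go to line~\ref{line:fail}.
 \State Replace $x$ by a minimizer of $\|s(\cdot)\|^2$ on $[x,v(z)]$.
\EndWhile
\State \textbf{return} $(x,y)$.
\State $\sigma\gets\sigma/2$ and go to line~\ref{line:stage}.\label{line:fail}
\Comment{the stage has failed}
\end{algorithmic}
\end{algorithm}

Throughout the run, $x\in\Omega$, $\sigma\le M$, and $g(y)$ is nonincreasing. Hence every center
satisfies $\|y\|\le R$ and $\|y-y^\star\|\le2R$.

\section{Convergence Guarantees of \alg}\label{sec:conv}
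Below, $C_\beta$ denotes a constant that depends only on $\beta$ and may change between occurrences.

\subsection{Progress of descent and restoration steps}
The first lemma converts $e(x,y)$ and $s(x)$ into cost errors.

\begin{lemma}[Cost errors]\label{lem:res}
For $x\in\Omega$ and any center $y$,
\[
h(y)\le e(x,y)+\|y-y^\star\|\,\|s(x)\|,\qquad |\ip cx-p^\star|\le e(x,y)+R\|s(x)\|.
\]
\end{lemma}

The next two lemmas bound the descent phase. The first is the standard null-step estimate
\cite{Kiw00,DG23}.

\begin{lemma}[One round]\label{lem:round}
A round has at most $5M^2/((1-\beta)^2\sigma^2)$ iterations. A descent at level $u$ lowers $g(y)$
by at least $\beta u$.
\end{lemma}

\begin{lemma}[One descent phase]\label{lem:phase}
A descent phase whose first center has dual gap $h_0$ takes at most
$C_\beta(M/\sigma)^2\ln(2+h_0/\eps_0)$ iterations.
\end{lemma}

For a query \eqref{eq:radius}, define the observed slope
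\[
\theta:=\max\Big\{\sigma,\ \frac{g(z)-g(y)}t\Big\}\le M .
\]
This slope controls the progress of the step, and it also bounds the growth profile.

\begin{lemma}[Restoration]\label{lem:restore}
A restoration step from $x$ to $x^+$ satisfies
\[
\|s(x^+)\|^2\le\Big(1-\frac{\theta^2}{M^2}\Big)\|s(x)\|^2,\qquad
e(x^+,y)\le e(x,y)+2t\big(\|s(x)\|-\|s(x^+)\|\big).
\]
During a restoration phase, $e(x,y)\le\eps$, and the radii are nondecreasing and lie in
$[\eps_0/\sigma,\,\eps/\eta]$.
\end{lemma}

\begin{lemma}[Observed slopes]\label{lem:slope}
For every query \eqref{eq:radius}, including a failing one, the number
$\bar t:=\max\{\|y-y^\star\|,t/2\}$ satisfies $h(y)\le3\sigma\bar t$ and
$G(\bar t)\le5\theta\bar t$.
\end{lemma}

\subsection{Complexity for convex problems}

\begin{theorem}[Upper bound]\label{thm:upper}
Let $\eps,\eta>0$ and $\beta\in(0,1)$, and put $T:=\max\{R,\eps/\eta\}$. Then \alg{} stops after at
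most
\[
C_\beta\left(1+M^2\int_0^T\frac{t\,dt}{(\eps+G(t))^2}\right)
\]
iterations. Its output satisfies $x\in\Omega$ and
\[
\|\A x-b\|\le\eta,\qquad|\ip cx-p^\star|\le\eps+R\eta,\qquad g(y)-g^\star\le\eps+2R\eta .
\]
\end{theorem}

The proof is in Appendix~\ref{app:upper}. A stage can fail only if $G$ has slope $\bigO(\sigma)$
over some range of radii, and we charge the wasted work to that part of the integral.

\subsection{Explicit rates under growth conditions}

\begin{corollary}\label{cor}
\alg{} stops after at most
$C_\beta\big(1+M^2F(\eps)+(M/\mu)^2\ln(1+\mu/\eta)\big)$ iterations, where $F$ does not depend on
$\eta$ and satisfies the following.
\begin{enumerate}\setlength{\itemsep}{0pt}
\item In all cases, $F(\eps)\le8R^2/\eps^2$.
\item If $y^\star$ is the only minimizer of $g$ in $H$, then $F(\eps)=o(\eps^{-2})$ as $\eps\to0$.
\item If $G(t)\ge\alpha t^p$ on $[0,4R]$ with $\alpha>0$ and $p>1$, then
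$F(\eps)\le c_p\,\alpha^{-2/p}\eps^{-2+2/p}$, where $c_p$ depends only on $p$ and $c_2=1/2$.
\item If $G(t)\ge\alpha t$ on $[0,4R]$ with $\alpha>0$, then
$F(\eps)\le\alpha^{-2}\ln(1+4\alpha R/\eps)$.
\end{enumerate}
\end{corollary}

The tolerance $\eta$ enters only through an additive logarithm. One may therefore take
$\eta=\eps^2$, say, which makes the terms $R\eta$ in Theorem~\ref{thm:upper} negligible for small
$\eps$ without any knowledge of $R$.

\begin{remark}[Comparison with existing works]
With $\eta=\eps$, part 1 replaces the primal bounds $\eps^{-6}$, $\eps^{-4}$ and $\eps^{-3}$ of
\cite[Theorems 4 and 5]{LZ25} by $\eps^{-2}$, under no further assumption. Parts 2--4 go below
the order $\eps^{-2}$ of \cite{YFC19,LRZ21}. Two cases are worth recording.

If $\Omega$ is a polytope and $y^\star$ is unique in $H$, then $g$ is polyhedral and part 4 applies.
The complexity is then logarithmic with line segments alone. The quadratic closeness condition of
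\cite[Theorem 6]{LZ25} is not needed.

Next, take an SDP with zero duality gap, nonempty compact solution sets and a strictly
complementary pair. Let $\Omega=\{X\succeq0:\operatorname{tr}X\le a\}$, where $a$ exceeds twice the
largest optimal trace. On each sublevel set of $g$, the gap $h$ is at least a positive multiple of
the squared distance to the dual solution set \cite[Lemma 3.3]{DiG23}. If Slater's condition holds
and the dual solution is unique, part 3 applies with $p=2$. Hence
$\bigO(\eps^{-1}+\log\eta^{-1})$ single eigenvector computations suffice, whatever the rank of the
primal solutions. \hfill$\square$
\end{remark}

\subsection{Matching lower bounds}
As in \cite{Jag13,Lan13}, we consider \emph{LMO methods}. Such a method knows $\A,b,c$, chooses
oracle directions in $\RR^n$ deterministically and adaptively, and outputs a convex combination of
the answers. Its memory and its other computations are unrestricted. The oracle may return any
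minimizer.

\begin{theorem}[Lower bound]\label{thm:lower}
Let $\eps,\eta>0$, $T=\eps/\eta$ and $0<\mu\le M/4$. Let $G:[0,\infty)\to[0,\infty)$ be convex and
$\mu$-Lipschitz with $G(0)=0$. For every LMO method making at most $k\ge1$ calls, there is an
instance of \eqref{eq:P} with $m=3k$ and $n=m+1$, together with an oracle for it, such that:
\begin{enumerate}\setlength{\itemsep}{0pt}
\item $\operatorname{diam}(\A\Omega)\le M$, the number $\mu$ is a Slater radius,
$R=T-G(T)/\mu\le T$, and the growth profile is at least $G$;
\item if the output satisfies $\ip cx-p^\star\le\eps$ and $\|\A x-b\|\le\eta$, then
$k\ge\calK_G(\eps,T)/1296$.
\end{enumerate}
\end{theorem}

On any instance with the properties in part 1, \alg{} with tolerances $(\eps/2,\eta/2)$ meets the
requirement in part 2. Halving $\eps$ multiplies $\calK_G$ by at most $4$. The dimension-free
complexity of this class is therefore
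\[
\Theta\big(1+\calK_G(\eps,\eps/\eta)\big),
\]
and a single algorithm attains it for all $G$. For example, $G(t)=\mu(t-R)_+$ with $R\le T$ gives
both $\calK_G\ge M^2R^2/(2\eps^2)$ and $\calK_G\ge(M/\mu)^2(\ln(1+\mu/\eta)-1)$. So neither term in
part 1 of Corollary~\ref{cor} can be improved.

The profile \eqref{eq:G} measures distance to one dual solution. For the dual value alone, growth
away from the whole solution set $\Omega_{\rm D}$ is enough to give faster rates \cite{DG23}. The
next result shows that this fails for primal recovery.

\begin{proposition}\label{prop:set}
For every LMO method making at most $k\ge1$ calls, there is an instance with $M=2$, $\mu=R=1$ and
$h(y)\ge\frac12\operatorname{dist}(y,\Omega_{\rm D})$ for all $y$, together with an oracle for it,
such that the following holds. If the output has cost error and infeasibility at most
$\eps\le1/2$, then $k\ge1/(16\eps^2)$.
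\end{proposition}

\section{Conclusion}\label{sec:concl}
With an adaptive penalty and a restoration step, the line-segment version of \BALA{} attains the
optimal dimension-free complexity for primal cost and feasibility, for every convex dual growth
profile. Our lower bound covers deterministic methods with outputs in the convex hull of the
oracle answers, and our algorithm takes the two tolerances as input. Randomized methods and inexact
oracles are not treated here, and we have not tested the algorithm numerically.

\appendix
\numberwithin{equation}{section}
\section*{Appendix}
Appendix~\ref{app:A} proves the upper bounds, and Appendix~\ref{app:B} proves the lower bounds.

\section{Proofs of the upper bounds}\label{app:A}

\subsection{Proof of Lemma~\ref{lem:res}}
We have $-g^\star\le\calL(x,y^\star)=\calL(x,y)+\ip{y-y^\star}{s(x)}$. Adding $g(y)$ gives the first
claim. For the second,
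\begin{align*}
\ip cx&=\calL(x,y^\star)+\ip{y^\star}{s(x)}\ge p^\star-R\|s(x)\|,\\
\ip cx&=e(x,y)-g(y)+\ip y{s(x)}\le e(x,y)+p^\star+R\|s(x)\|.\tag*{\qedsymbol}
\end{align*}

\subsection{Proof of Lemma~\ref{lem:round}}
Let $U_i$ be the value of $U_\rho(x,y)$ at the start of pass $i$. These values are nonincreasing,
and $U_1\le U_\rho(v(y),y)\le\rho M^2/2$. Consider a pass with $U_i>u$, and put
\[
\pi:=g(y)+\calL(x,z)=e(x,y)+\rho\|s(x)\|^2\ge U_i,\qquad\delta:=g(z)+\calL(x,z).
\]
If \eqref{eq:test} holds, then $g(y)-g(z)\ge\beta\pi>\beta u$. Otherwise
$\delta>(1-\beta)\pi\ge(1-\beta)U_i$. The gradient of $\calL_\rho(\cdot,y)$ at $x$ is $c-\A^*z$, and
$\ip{c-\A^*z}{v(z)-x}=-\delta$. Hence
\[
U_{i+1}\le U_i-\gamma\delta+\tfrac12\gamma^2\rho M^2\qquad\text{for all }\gamma\in[0,1].
\]
The choice $\gamma=(1-\beta)U_i/(\rho M^2)\le\frac12$ gives $U_{i+1}\le U_i-\kappa U_i^2$, where
$\kappa:=(1-\beta)^2/(2\rho M^2)$. As long as the values are positive, $1/U_1\ge\kappa$ and
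$1/U_{i+1}\ge1/U_i+\kappa$. So $U_i\le1/(\kappa i)$, and $U_i>u$ forces
$i<1/(\kappa u)=4M^2/((1-\beta)^2\sigma^2)$. There is at most one further pass, and $\sigma\le M$.
\qed

\subsection{Proof of Lemma~\ref{lem:phase}}
Let $n_1$ be the number of descents before the first certificate. None of them makes the stage
fail, because $\underline g=-\infty$. If $n_1\ge1$, Lemma~\ref{lem:round} gives
$\beta2^{n_1-1}\eps_0\le h_0$. So the first certificate has level
\[
u_1=2^{n_1}\eps_0\le\max\{\eps_0,2h_0/\beta\}.
\]
Suppose the phase continues, and let $\Delta:=g(y)-\underline g$. A certificate at level $u$
replaces $\Delta$ by $\min\{\Delta,2u\}$ and halves the level. A descent lowers $\Delta$ and doubles
the level. Thus, after the first certificate, $\Delta$ is nonincreasing and at most $2u_1$, and
$0\le\Delta\le4u$ at the start of every round of level $u$.

A descent that does not make the stage fail produces a new value $\Delta^+$ with
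\[
0\le\Delta^+\le\Delta-\beta u\le(1-\beta/4)\Delta .
\]
In particular it requires $\Delta\ge\beta\eps_0$. The number $n_2$ of such descents after the first
certificate is therefore at most $1+(4/\beta)\ln(2u_1/(\beta\eps_0))$.

The level starts at $\eps_0$ and never falls below it, so there are at most $n_1+n_2$ halvings.
Including its last round, the phase has at most
$2(n_1+n_2)+1\le C_\beta\ln(2+h_0/\eps_0)$ rounds. Now apply Lemma~\ref{lem:round}.\qed

\subsection{Proof of Lemma~\ref{lem:restore}}
Write $s=s(x)$, $s^+=s(x^+)$, $v=v(z)$, $a=s(v)$ and $P:=-\ip as/\|s\|$. Since the stage did not fail,
$g(z)-g(y)=\theta t$. Since $\calL(v,y)=\calL(v,z)+tP$ and $\calL(v,z)=-g(z)$,
\[
0\le e(v,y)=g(y)-g(z)+tP=t(P-\theta).
\]
Hence $P\ge\theta>0$ and $e(v,y)\le tP$. As $\ip as<0$, the line search has step size
$\gamma=\ip s{s-a}/\|s-a\|^2\in(0,1)$, and
\begin{equation}\label{eq:ls}
\|s\|^2-\|s^+\|^2=\gamma\ip s{s-a}=\frac{\ip s{s-a}^2}{\|s-a\|^2}.
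\end{equation}
We have $\ip s{s-a}\ge P\|s\|$ and $\|s-a\|\le M$, so \eqref{eq:ls} gives the first claim. It also
gives
\[
\gamma P\|s\|\le\|s\|^2-\|s^+\|^2\le2\|s\|(\|s\|-\|s^+\|).
\]
The function $e(\cdot,y)$ is affine and nonnegative on $\Omega$, so
$e(x^+,y)\le e(x,y)+\gamma tP$. The second claim follows.

The phase starts from \eqref{eq:cert} with $u=\eps_0$, and $\|s\|$ decreases. At every query we thus
have $\eta<\|s\|\le\sigma$, so the radii are nondecreasing and
$\eps_0/\sigma\le t\le\eps_0/\|s\|\le\eps/\eta$. Finally,
\[
2t(\|s\|-\|s^+\|)=\frac{2\eps_0}{\sqrt\sigma}\,\frac{\|s\|-\|s^+\|}{\sqrt{\|s\|}}
\le\frac{4\eps_0}{\sqrt\sigma}\Big(\sqrt{\|s\|}-\sqrt{\|s^+\|}\Big).
\]
These terms telescope to at most $4\eps_0$, so $e(x,y)\le5\eps_0=\eps$ throughout the phase.\qed

\subsection{Proof of Lemma~\ref{lem:slope}}
Apply Lemma~\ref{lem:res} to the certificate that opened the restoration phase. Since
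$\eps_0\le\sigma t\le2\sigma\bar t$,
\[
h(y)\le\eps_0+\sigma\|y-y^\star\|\le3\sigma\bar t,\qquad h(z)\le h(y)+\theta t\le5\theta\bar t .
\]
As $\|z-y\|=t$, one of the points $y,z\in H$ is at distance at least $\bar t$ from $y^\star$. Since
$G$ is nondecreasing, $G(\bar t)\le\max\{h(y),h(z)\}\le5\theta\bar t$.\qed

\subsection{Proof of Theorem~\ref{thm:upper}}\label{app:upper}
Any output has $\|s(x)\|\le\eta$ and $e(x,y)\le\eps$. This follows from Lemma~\ref{lem:restore}, or
from $e(v(0),0)=0$ if the algorithm returns in line 1. Lemma~\ref{lem:res} then gives the error
bounds. To count iterations, define
\[
\omega(t):=\frac{\eps+G(t)}t,\qquad\tau(\sigma):=\max\{t\in[0,2T]:G(t)\le5\sigma t\},
\]
so that $\calK_G(\eps,T)=M^2\int_0^T\omega(t)^{-2}\,dt/t$.

\medskip\noindent\emph{Step 1: what a failure implies.}
Suppose the stage with parameter $\sigma$ fails, and let $y$ be its last center. We claim that
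\begin{equation}\label{eq:fail}
\tau(\sigma)\ge\frac{\eps_0}{2\sigma},\qquad h(y)\le3\sigma\tau(\sigma),\qquad
t\le2\tau(\sigma)\ \text{ for all its restoration radii }t.
\end{equation}

First let the failure occur in the descent phase, so that there are no restoration radii. Some
certificate of this stage, with center $\hat y$ and level $\hat u\ge\eps_0$, has
$g(y)<g(\hat y)-2\hat u$. Put $\hat r:=\|\hat y-y^\star\|\le2T$. By Lemma~\ref{lem:res} and
\eqref{eq:cert},
\[
2\hat u<h(\hat y)\le\hat u+\sigma\hat r .
\]
Hence $\sigma\hat r>\hat u\ge\eps_0$ and $G(\hat r)\le h(\hat y)\le2\sigma\hat r$. It follows that
$\tau(\sigma)\ge\hat r>\eps_0/\sigma$ and $h(y)\le h(\hat y)\le2\sigma\tau(\sigma)$.

Now let the failure occur at a restoration query of radius $t$. Then $\theta=\sigma$, and
$\bar t\le2T$. Lemma~\ref{lem:slope} gives
$\tau(\sigma)\ge\bar t\ge t/2\ge\eps_0/(2\sigma)$ and $h(y)\le3\sigma\tau(\sigma)$. The earlier radii
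are at most $t$. This proves \eqref{eq:fail}.

In particular, a failed stage has $\sigma\ge\eps_0/(4T)$, so only finitely many stages fail. Every
phase is finite by Lemmas~\ref{lem:phase} and~\ref{lem:restore}. The algorithm therefore terminates.

\medskip\noindent\emph{Step 2: blocks of restoration steps.}
Fix a restoration phase. For $j\ge0$, let block $j$ consist of its steps with
\[
2^j\eps_0/\sigma\le t<2^{j+1}\eps_0/\sigma,\qquad\text{that is,}\qquad
4^{-j-1}\sigma<\|s(x)\|\le4^{-j}\sigma .
\]
Suppose the block has $n_j\ge1$ steps, and let $\theta_j\in[\sigma,M]$ be the smallest slope observed
in it. After its first $n_j-1$ steps, $\|s(x)\|^2$ has dropped by a factor less than $16$.
Lemma~\ref{lem:restore} gives $(n_j-1)\theta_j^2/M^2\le\ln16<3$, and so
\begin{equation}\label{eq:block}
n_j\le4M^2/\theta_j^2 .
\end{equation}

\medskip\noindent\emph{Step 3: the work caused by failures.}
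The first descent phase has one iteration, because initially
$U_\rho(v(0),0)=\rho\sigma^2/2=\eps_0$. To each failed stage we charge its restoration phase, if it
has one, and the descent phase of the next stage. After this, only the restoration phase of the last
stage is uncounted.

For a failed stage put $\ell(\sigma):=\ln(4\sigma\tau(\sigma)/\eps_0)$, which is at least $\ln2$ by
\eqref{eq:fail}. By \eqref{eq:fail}, its restoration phase has at most $\ell(\sigma)/\ln2$ nonempty
blocks. By \eqref{eq:block}, each has at most $4M^2/\sigma^2$ steps, and there is one failing query.
The next descent phase has parameter $\sigma/2$ and initial gap at most $3\sigma\tau(\sigma)$.
Together with Lemma~\ref{lem:phase}, this bounds the charge by $C_\beta(M/\sigma)^2\ell(\sigma)$.

For $t\in[\eps_0/(4\sigma),\tau(\sigma)]$ we have $\eps/t\le20\sigma$. We also have
$G(t)/t\le5\sigma$, because $G(t)/t$ is nondecreasing. Thus $\omega(t)\le25\sigma$ on this interval.
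The stage parameters form a geometric sequence with ratio $1/2$, so
\[
\sum_{\sigma\text{ failed}}\frac{\ell(\sigma)}{\sigma^2}
=\sum_{\sigma\text{ failed}}\frac1{\sigma^2}\int_{\eps_0/(4\sigma)}^{\tau(\sigma)}\frac{dt}t
\le\int_0^{2T}\sum_{\sigma\ge\omega(t)/25}\frac1{\sigma^2}\,\frac{dt}t
\le\frac43\cdot625\int_0^{2T}\frac{dt}{t\,\omega(t)^2}.
\]
Since $G$ is nondecreasing, a change of variable gives $\calK_G(\eps,2T)\le4\calK_G(\eps,T)$. The
total charge is at most $C_\beta\calK_G(\eps,T)$.

\medskip\noindent\emph{Step 4: the last restoration phase.}
Put $t_j:=2^{j-1}\eps_0/\sigma$, and consider a step in block $j$. Then $t_j\le t/2\le\bar t$ and
$t_j\le T$. Lemma~\ref{lem:slope} gives $G(t_j)/t_j\le G(\bar t)/\bar t\le5\theta$. Also
$\eps/t_j\le10\sigma\le10\theta$. Hence $\theta_j\ge\omega(t_j)/15$. On the other hand,
\[
\int_{t_j/2}^{t_j}\frac{t\,dt}{(\eps+G(t))^2}\ge\frac{3}{8\,\omega(t_j)^2},
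\]
and these intervals have disjoint interiors. Summing \eqref{eq:block} over the nonempty blocks gives
$\sum_jn_j\le900M^2\sum_j\omega(t_j)^{-2}\le2400\,\calK_G(\eps,T)$. Together with Step 3, this proves
the theorem.\qed

\subsection{Proof of Corollary~\ref{cor}}
Let $F(\eps):=\int_0^{4R}t\,(\eps+G(t))^{-2}dt$. We use the elementary bound
\begin{equation}\label{eq:log}
\int_0^S\frac{t\,dt}{(\eps+at)^2}\le\frac1{a^2}\ln\Big(1+\frac{aS}\eps\Big)\qquad(a>0).
\end{equation}
By \eqref{eq:slater}, $g^\star\le g(0)$ and $\|y^\star\|\le R$, we have
$G(t)\ge\mu(t-2R)\ge\mu t/2$ for $t\ge4R$. If $T>4R$, then $T=\eps/\eta$, and \eqref{eq:log} bounds the
integral over $[4R,T]$ by $4\mu^{-2}\ln(1+\mu/\eta)$. This gives the iteration bound.

Part 1 follows from $G\ge0$. In part 2 we have $G(t)>0$ for $t>0$, so
$\eps^2F(\eps)=\int_0^{4R}t\,\eps^2(\eps+G(t))^{-2}dt\to0$ by dominated convergence. For part 3,
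substitute $t=(\eps/\alpha)^{1/p}w$ and take $c_p=\int_0^\infty w(1+w^p)^{-2}dw<\infty$. Part 4 is
\eqref{eq:log}.\qed

\section{Proofs of the lower bounds}\label{app:B}
Both proofs use a resisting oracle in the sense of \cite{NY83}. The variable is
$x=(a,\zeta)\in\RR^m\times\RR$, with $\A x=a$, $b=0$ and $\ip cx=\zeta$. We write the $l$-th query as
the maximization of $\ip{d_l}{x}$, and let $z_l\in\RR^m$ be the first block of $d_l$. We may assume
that exactly $k$ queries are made.

\subsection{Proof of Theorem~\ref{thm:lower}}
The hypotheses imply that $G$ is nondecreasing. Put $M_0:=M/3$ and $\omega(t):=(\eps+G(t))/t$.

\medskip\noindent\emph{Step 1: the instance.}
Define
\[
\varphi(r):=\max_{0\le t\le T}\{rt-G(t)\},\qquad B:=\{(a,\varphi(\|a\|)):\|a\|\le\mu\}.
\]
The function $\varphi$ is continuous and nondecreasing, with $\varphi(0)=0$ and
$\varphi(\mu)=\mu T-G(T)$. At query $l$, let $(a_l,\zeta_l)$ maximize $\ip{d_l}{\cdot}$ over $B$. Since
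$m=3k$, we can choose a unit vector $\xi_l$ orthogonal to
$z_1,\dots,z_l$, to $a_1,\dots,a_l$, and to $\xi_1,\dots,\xi_{l-1}$. Set
\[
p_l:=(a_l+M_0\xi_l,\ \zeta_l).
\]
The oracle returns the best of $p_1,\dots,p_l$ for the direction $d_l$, breaking ties by smallest
index. At the end, set $\Omega:=\operatorname{conv}(B\cup\{p_1,\dots,p_k\})$.

For $i\ge l$ we have $\ip{d_l}{p_i}=\ip{d_l}{(a_i,\zeta_i)}\le\max_B\ip{d_l}\cdot=\ip{d_l}{p_l}$. So
every answer is a maximizer over the final set $\Omega$.

The diameter of $\A\Omega$ is at most $2\mu+\sqrt2M_0\le M$. The set $\A\Omega$ contains the ball of
radius $\mu$ around $0$. Since $\A$ maps the relative interior of $\Omega$ onto that of $\A\Omega$,
Slater's condition holds with radius $\mu$. The cost ranges over $[0,\varphi(\mu)]$, which gives the
stated $R$. As $(0,0)\in\Omega$, we have $p^\star=0$, and $y^\star=0$ is dual optimal with $g(0)=0$.
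Given $y$, let $r\in[0,\mu]$ be the right derivative of $G$ at $\|y\|$. By convexity,
$\varphi(r)\le r\|y\|-G(\|y\|)$. Hence $g(y)\ge r\|y\|-\varphi(r)\ge G(\|y\|)$. This proves part 1.

\medskip\noindent\emph{Step 2: the cost constraint.}
Let the output be $x=\sum_l\lambda_lp_l$ with $\lambda_l\ge0$ and $\sum_l\lambda_l=1$, and suppose
that it meets both tolerances. For $0<t\le T$ we have $\varphi(r)\ge t\,(r-G(t)/t)_+$. Therefore
\begin{equation}\label{eq:budget}
\sum_l\lambda_l\Big(\|a_l\|-\frac{G(t)}t\Big)_+\le\frac\eps t\qquad(0<t\le T).
\end{equation}
In particular $\sum_l\lambda_l\|a_l\|\le\omega_*:=\inf_{0<t\le T}\omega(t)$. Note that
$\omega_*\ge\eps/T=\eta$.

\medskip\noindent\emph{Step 3: partial residuals.}
Let $q_l:=\|\sum_{i\le l}\lambda_i(a_i+M_0\xi_i)\|$ and $Q:=\max_lq_l$. Then $q_0=0$ and
$q_k\le\eta$. The vector $\xi_l$ is orthogonal to $a_l$ and to all earlier summands, so
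\begin{equation}\label{eq:rec}
q_l^2\ge(q_{l-1}-\lambda_l\|a_l\|)^2+M_0^2\lambda_l^2 .
\end{equation}
Thus $q_l^2\ge q_{l-1}^2-2Q\lambda_l\|a_l\|+M_0^2\lambda_l^2$. Summing over $l$ and using
$\sum_l\lambda_l^2\ge1/k$ gives
\begin{equation}\label{eq:peak}
M_0^2/k\le q_k^2+2Q\omega_*\le3Q\omega_* .
\end{equation}
For any $r>0$, \eqref{eq:rec} and the Cauchy--Schwarz inequality give
$q_l\sqrt{M_0^2+r^2}\ge M_0(q_{l-1}-\lambda_l\|a_l\|)+rM_0\lambda_l$. Hence
\begin{equation}\label{eq:contract}
q_l\ge(1+r^2/M_0^2)^{-1/2}q_{l-1}-\lambda_l(\|a_l\|-r)_+ .
\end{equation}
The choice $r=M_0\ge\mu$ shows that $q_l\ge q_{l-1}/\sqrt2$.

\medskip\noindent\emph{Step 4: summing over scales.}
For $j\ge1$ put $t_j:=4^{-j}T$ and $\nu_j:=\eps/t_j=4^j\eta$. We bound $\sum_j\omega(t_j)^{-2}$ in two
parts.

First take the indices with $4\nu_j>Q$. We have $\omega(t_j)\ge\nu_j$ and $\omega(t_j)\ge\omega_*$. By
\eqref{eq:peak},
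\begin{equation}\label{eq:small}
\sum_{j:\,4\nu_j>Q}\frac1{\omega(t_j)^2}\le\frac1{\omega_*}\sum_{j:\,4\nu_j>Q}\frac1{\nu_j}
\le\frac{16}{3Q\omega_*}\le\frac{16k}{M_0^2}.
\end{equation}

Now let $4\nu_j\le Q$. Let $l_j$ be the last index with $q_{l_j}\ge4\nu_j$, and let $l_j'$ be the first
later index with $q_{l_j'}\le2\nu_j$. It exists because $q_k\le\eta$. Put $k_j:=l_j'-l_j$. Iterate
\eqref{eq:contract} with $r=\omega(t_j)\ge G(t_j)/t_j$, and use \eqref{eq:budget}:
\[
2\nu_j\ge q_{l_j'}\ge4\nu_j\exp\Big(-\frac{k_j\,\omega(t_j)^2}{2M_0^2}\Big)-\nu_j .
\]
Hence $k_j\ge2\ln(4/3)\,M_0^2/\omega(t_j)^2\ge M_0^2/(2\omega(t_j)^2)$. Because
$q_l\ge q_{l-1}/\sqrt2$, every index $l\in(l_j,l_j']$ has $\sqrt2\,\nu_j<q_l<4\nu_j$. These ranges of
values are disjoint for different $j$, so $\sum_jk_j\le k$. Therefore
\begin{equation}\label{eq:large}
\sum_{j:\,4\nu_j\le Q}\frac1{\omega(t_j)^2}\le\frac{2k}{M_0^2}.
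\end{equation}

Finally, $\int_{t_j}^{4t_j}t\,(\eps+G(t))^{-2}dt\le8\,\omega(t_j)^{-2}$, and these intervals cover
$(0,T]$. By \eqref{eq:small} and \eqref{eq:large},
$\calK_G(\eps,T)\le8M^2\cdot18k/M_0^2=1296\,k$.\qed

\subsection{Proof of Proposition~\ref{prop:set}}
Let $m=2k$. At query $l$, choose a unit vector $\xi_l$ orthogonal to $z_1,\dots,z_l$ and to
$\xi_1,\dots,\xi_{l-1}$. Let $C$ be the cone generated by $\xi_1,\dots,\xi_k$, let $\Pi_C$ be the
projection onto it, and set
\[
\Omega:=\operatorname{conv}\big(\{(a,0):a\in C,\ \|a\|\le1\}\cup\{(a,1):\|a\|\le1\}\big).
\]
The vector $\Pi_Cz_l=\sum_{i<l}\ip{z_l}{\xi_i}_+\xi_i$ is known at query $l$. Over
$\{a\in C:\|a\|\le1\}$, the function $\ip{z_l}a$ is maximized by $\Pi_Cz_l/\|\Pi_Cz_l\|$ if
$\Pi_Cz_l\ne0$, and by $\xi_l$ otherwise. So the oracle can always answer correctly with either a
point $(a,1)$ with $\|a\|\le1$, or a point $(a,0)$ with $a$ a unit vector in $C$.

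Here $M=2$, $\mu=R=1$, $p^\star=0$ and $g(y)=\max\{\|\Pi_Cy\|,\|y\|-1\}$. The set $\Omega_{\rm D}$ is
the intersection of the polar cone of $C$ with the unit ball. Projecting $y$ onto the polar cone and
then scaling it into the ball shows that
\[
\operatorname{dist}(y,\Omega_{\rm D})\le\|\Pi_Cy\|+(\|y\|-1)_+\le2h(y).
\]
Let $\bar\xi:=k^{-1/2}\sum_i\xi_i$, which is a unit vector. Every unit vector $a\in C$ has
$\ip a{\bar\xi}\ge k^{-1/2}$. An output of cost at most $\eps$ puts weight at most $\eps$ on the answers
of the form $(a,1)$. Hence
\[
\eps\ge\|\A x\|\ge\ip{\A x}{\bar\xi}\ge(1-\eps)k^{-1/2}-\eps .
\]
For $\eps\le1/2$ this gives $k\ge1/(16\eps^2)$.\qed

\end{document}
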